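# Boosted Sampling by Leaving One Out: Short Proofs of the Transfer Theorems for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Pál, Ravi, and Sinha showed that, for a subadditive problem, an $\alpha$-approximation algorithm with competitive $\beta$-strict cost shares yields an $(\alpha+\beta)$-approximation for the two-stage stochastic problem. We derive this theorem, for their algorithm and every real inflation factor $\sigma\ge1$, from a deterministic inequality with a four-line proof. Probability enters once, when we take expectations at the end. The same bookkeeping gives short proofs of their theorems for independent decisions and for $k$ stages, with integer inflation factors as in their proofs. It also shows that their $k$-stage guarantee, which assumes competitive superstrict cost shares that approximately pay for the solution, needs neither cross-monotonicity nor integrality if the number of samples is Poisson distributed. The two-stage theorem and both $k$-stage theorems extend to scenario-dependent inflation factors with known upper bounds.

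**Key words.** stochastic optimization, approximation algorithms, boosted sampling, cost shares, leave-one-out

**AMS subject classifications.** 68W25, 90C15, 90C27

## 1. Introduction.

A planner who can buy now, or wait for the demand and pay $\sigma$ times as much, must decide how much to buy in advance. Boosted sampling gives a simple answer: draw $\lfloor\sigma\rfloor$ scenarios, serve all of them, and repair the solution when the true scenario arrives. The main theorem of Gupta, Pál, Ravi, and Sinha [6, Theorem 4.1] says that this rule has ratio $\alpha+\beta$. It applies to any subadditive problem that has an $\alpha$-approximation algorithm with competitive $\beta$-strict cost shares.

Their proof treats the two stages separately. It estimates the expected optimum on $\sigma$ samples, and then regenerates the experiment from $\sigma+1$ samples and a random index. Next it proves that this experiment controls the expected cost share of the new clients. Finally it estimates the expected optimum on $\sigma+1$ samples and rescales.

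We replace these steps by a statement in which nothing is random. Take *any* $\lfloor\sigma\rfloor+1$ scenarios and *any* policy. Let each scenario take one turn as the true one, with the others as the sample. Then the algorithm's total bill over all turns is at most $\alpha+\beta$ times the policy's total bill. This follows by adding up the hypotheses, and its expectation is the theorem. The proof needs no auxiliary experiment, no intermediate expectation bounds, and no reduction to integer $\sigma$.

For $k$ stages, the same bookkeeping reduces the passage from one stage to the next to a single sum. It also shows that cross-monotonicity serves only to compare $m+1$ samples with $m$ samples. A Poisson sample size makes this comparison unnecessary. This answers a question in [6, section 5.3], with a modified sampling rule. Section 4.3 treats the multistage problem with correlated inflation, which was left open in [6, section 4.3].

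Sections 2 and 3 give the definitions, and section 4 proves the transfer theorems. The main proof, in section 4.1.1, depends on no other result. Section 5 applies the Poisson rule to Steiner trees. Table 1.1 lists the general results. We do not revisit the results of [6] on vertex cover, Steiner networks, or facility location.

**Table 1.1.** *Summary of results. Problems are subadditive and cost shares are competitive. In the $k$-stage rows, the algorithm is an $\alpha$-approximation with respect to the cost shares.*

| Model | Cost shares | Inflation | Ratio | Here | In [6] |
|---|---|---|---|---|---|
| Two-stage | $\beta$-strict | real | $\alpha+\beta$ | Thm. 4.1 | Thm. 4.1 |
| Independent decisions | $\beta$-unistrict | integer | $\alpha+\beta$ | Thm. 4.2 | Thm. 4.2 |
| $k$-stage | $\beta$-superstrict, cross-monotone | integer | $\alpha\sum_{i<k}\beta^i$ | Thm. 4.3(a) | Thm. 4.3 |
| $k$-stage, Poisson rule | $\beta$-superstrict | real | $\alpha\sum_{i<k}\beta^i$ | Thm. 4.3(b) | — |
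| Correlated inflation | as in row 1, 3, or 4 | bounded | unchanged | Thm. 4.6 | Thm. 4.6 (two stages) |

### 1.1. Literature review.

Boosted sampling was introduced in [4] and extended to several stages in [5]. The journal version [6] is the closest work to ours. It withdraws a claim in [5] that cross-monotonicity can be dispensed with. Strict cost shares originate in the work of Gupta, Kumar, Pál, and Roughgarden [3]. Expositions of the two-stage method include those of Swamy and Shmoys [13], Kesselheim [9], and Le [10]. All the proofs known to us bound the stages separately in expectation. Hayrapetyan, Swamy, and Tardos [7] approximated the multistage Steiner tree problem, allowing scenario-dependent inflation.

Two observations that we use are already in [6]: the true scenario is interchangeable with a sample, and the sets of clients private to the various scenarios are disjoint. Our contribution to the two-stage theorem is the deterministic inequality, which makes the rest of the probabilistic argument unnecessary. Leave-one-out double counting is itself classical, an example being the sampling lemma of Gärtner and Welzl [2].

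The Poisson identity in section 4.2 is the elementary case of the formulas of Mecke [12] and Chen [1]. We know of no earlier use of it in boosted sampling. The coupling in section 4.1.2 is a form of systematic sampling [11], and the recourse bound there follows [3, 6]. The rejection step in section 4.3 and the Steiner tree argument in section 5 are adapted from [6].

## 2. Model description.

A problem $\Pi$ has a finite set $U$ of clients and a finite set $X$ of elements with nonnegative costs. We write $c(F)$ for the total cost of $F\subseteq X$. For $S\subseteq U$, the nonempty family $\mathsf{Sols}(S)$ consists of the element sets that serve every client in $S$. In particular, a solution for $S$ also serves each subset of $S$, and $\emptyset\in\mathsf{Sols}(\emptyset)$.

The least cost of a solution for $S$ is $\mathsf{OPT}(X,S)$. The instance $X/B$ is obtained by making the elements of $B$ free. We omit the argument $X$ when costs do not change.

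**Definition 2.1.** *$\Pi$ is* subadditive *if supersets of solutions are solutions, and $F\cup F'\in\mathsf{Sols}(S\cup S')$ whenever $F\in\mathsf{Sols}(S)$ and $F'\in\mathsf{Sols}(S')$.*

### 2.1. Stochastic versions.

**2.1.1. The two-stage problem.** The client set $S$ is drawn from a distribution $\pi$. A *policy* buys a set $G$ before seeing $S$ and a set $G(S)$ afterwards, with $G\cup G(S)\in\mathsf{Sols}(S)$. For an inflation factor $\sigma\ge1$, its expected cost is $c(G)+\sigma\,\mathbf E\,c(G(S))$.

**2.1.2. The $k$-stage problem.** One random signal is revealed in each stage. The *history* $h_i$ lists the first $i$ signals. The history $h_1$ is deterministic, and $h_k$ determines the client set $S(h_k)$. Prices in stage $i$ are multiplied by $\rho_i=\sigma_1\cdots\sigma_i$, where $\sigma_1=1$ and all $\sigma_i\ge1$. A policy buys $G(h_i)$ in stage $i$, and its purchases must together serve $S(h_k)$. Its expected cost is $\sum_i\rho_i\,\mathbf E\,c(G(h_i))$.

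In each model, $Z^*$ denotes the infimum of the expected cost over all policies.

### 2.2. Sampling model.

In the two-stage problem, an oracle supplies independent draws from $\pi$. In the $k$-stage problem, it extends any given history by one signal, drawn independently from the correct conditional distribution. The true signals are unaffected by the algorithm's samples and purchases.

## 3. Cost-sharing functions.

The definitions in this section are those of [6]. An algorithm $\mathcal A$ returns a set $\mathcal A(X,S)\in\mathsf{Sols}(S)$. A *cost-sharing function* assigns a number $\xi(X,S,j)\ge0$ to each client $j$, equal to zero when $j\notin S$. We put
$$\xi(X,S,T)=\sum_{j\in T}\xi(X,S,j),\qquad \xi(X,S)=\xi(X,S,S).$$

**Definition 3.1.** *The function $\xi$ is* competitive *if $\xi(X,S)\le\mathsf{OPT}(X,S)$ for all $S$. The algorithm $\mathcal A$ is an* $\alpha$-approximation *if $c(\mathcal A(X,S))\le\alpha\,\mathsf{OPT}(X,S)$ for all $S$. It is an* $\alpha$-approximation with respect to $\xi$ *if $c(\mathcal A(X,S))\le\alpha\,\xi(X,S)$ for all $S$.*

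### 3.1. Cross-monotonicity.

**Definition 3.2.** *The function $\xi$ is* cross-monotone *if $\xi(X,T,j)\le\xi(X,S,j)$ whenever $j\in S\subseteq T$.*

### 3.2. Strictness.

**Definition 3.3.** *The function $\xi$ is* $\beta$-strict *if, for all disjoint $S$ and $T$, a polynomial-time augmenting algorithm finds a set $\mathsf{Aug}(S,T)$ such that*
$$\mathcal A(X,S)\cup\mathsf{Aug}(S,T)\in\mathsf{Sols}(S\cup T),\qquad c(\mathsf{Aug}(S,T))\le\beta\,\xi(X,S\cup T,T).$$
*It is* $\beta$-unistrict *if this holds whenever $|T|=1$.*

**Definition 3.4.** *The function $\xi$ is* $\beta$-superstrict *if, for all disjoint $S$ and $T$,*
$$\xi(X/\mathcal A(X,S),T)\le\beta\,\xi(X,S\cup T,T).$$

In multistage problems, as in [6], the assumed properties must hold on every instance $X/B$.

## 4. The transfer theorems.

We use the following notation throughout. Given client sets $S_0,\dots,S_m$, let
$$W=\bigcup_u S_u,\qquad W_t=\bigcup_{u\ne t}S_u,\qquad N_t=S_t\setminus W_t. \tag{4.1}$$
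Thus $N_t$ consists of the clients that occur only in $S_t$. The sets $N_t$ are pairwise disjoint, and $W$ is the disjoint union of $W_t$ and $N_t$.

### 4.1. Transfer theorems for two-stage problems.

> **Algorithm Boost-and-Sample** [6].
> 1. Draw $\lfloor\sigma\rfloor$ independent client sets from $\pi$, and call their union $D$.
> 2. Buy $\mathcal A(D)$.
> 3. When $S$ is revealed, buy $\mathsf{Aug}(D,S\setminus D)$.

The purchases serve $D\cup S$, and hence $S$.

#### 4.1.1. Analysis of Boost-and-Sample.

**Theorem 4.1** (two-stage general theorem). *Let $\Pi$ be subadditive, and let $\mathcal A$ be an $\alpha$-approximation with a competitive $\beta$-strict cost-sharing function. For every $\pi$ and every real $\sigma\ge1$, the expected cost of Boost-and-Sample is at most $(\alpha+\beta)Z^*$.*

*Proof.* Fix a policy, let $m=\lfloor\sigma\rfloor$, and take arbitrary client sets $S_0,\dots,S_m$. Write $g=c(G)$ and $g_t=c(G(S_t))$. If $S_t$ is the true scenario and the others are the samples, then the algorithm and the policy pay
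$$\mathrm{ALG}_t=c(\mathcal A(W_t))+\sigma\,c(\mathsf{Aug}(W_t,N_t)),\qquad \mathrm{POL}_t=g+\sigma g_t .$$
Summing over $t=0,\dots,m$ gives
$$
\begin{aligned}
\sum_t\mathrm{ALG}_t
&\le\alpha\sum_t\mathsf{OPT}(W_t)+\beta\sigma\sum_t\xi(X,W,N_t)\\
&\le\alpha\sum_t\mathsf{OPT}(W_t)+\beta\sigma\,\mathsf{OPT}(W)\\
&\le\alpha\Big((m+1)g+m\sum_t g_t\Big)+\beta\Big(\sigma g+\sigma\sum_t g_t\Big)\\
&\le(\alpha+\beta)\sum_t\mathrm{POL}_t .
\end{aligned}\tag{4.2}
$$
The first line uses the approximation ratio and strictness. The second uses competitiveness and the disjointness of the $N_t$. The third uses subadditivity: a union of scenarios is served by $G$ together with their sets $G(S_t)$. The fourth uses $m\le\sigma\le m+1$.

Now draw the $S_t$ independently from $\pi$. Each $\mathrm{ALG}_t$ has the algorithm's expected cost as its mean, and each $\mathrm{POL}_t$ has the policy's. Take expectations in (4.2) and divide by $m+1$. ∎

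The proof uses less than the theorem assumes. The scenarios need only be exchangeable, each with distribution $\pi$. The cost shares are needed only for the inequality $\sum_t c(\mathsf{Aug}(W_t,N_t))\le\beta\,\mathsf{OPT}(W)$, which could be assumed in their place.

#### 4.1.2. Independent decisions.

Suppose that each client $j$ belongs to $S$ independently with probability $\pi_j$. The algorithm of [6] now puts each $j$ into $D$ independently with probability $p_j=\min\{1,\sigma\pi_j\}$ and buys $\mathcal A(D)$. It later buys $\mathsf{Aug}(D,\{j\})$ for each $j\in S\setminus D$. The result is feasible by subadditivity. The proof in [6] splits $D$ into $\sigma$ parts, so it takes $\sigma$ to be an integer, and we do the same.

**Theorem 4.2** (independent decisions). *Let $\Pi$ be subadditive, let $\sigma$ be a positive integer, and let $\mathcal A$ be an $\alpha$-approximation with a competitive $\beta$-unistrict cost-sharing function. Then this algorithm has expected cost at most $(\alpha+\beta)Z^*$.*

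*Proof.* Let $r_j=\mathbf E\,c(\mathsf{Aug}(D\setminus\{j\},\{j\}))$. The set $D\setminus\{j\}$ and the events $j\in D$ and $j\in S$ are independent. So the expected second-stage cost is at most
$$\sum_j\sigma\pi_j(1-p_j)\,r_j\le\sum_jp_jr_j=\mathbf E\sum_{j\in D}c(\mathsf{Aug}(D\setminus\{j\},\{j\}))\le\beta\,\mathbf E\,\mathsf{OPT}(D).$$
The expected first-stage cost is at most $\alpha\,\mathbf E\,\mathsf{OPT}(D)$.

To bound $\mathbf E\,\mathsf{OPT}(D)$, give each client an independent uniform point $u_j$ on the circle $\mathbb R/\mathbb Z$. For $t=1,\dots,\sigma$, let $S_t$ contain $j$ when $u_j$ lies in the arc $[t/\sigma,\,t/\sigma+\pi_j)$. Each $S_t$ is distributed as $S$. The arcs for $j$ cover a set of measure $p_j$, so $\bigcup_tS_t$ is distributed as $D$. Subadditivity now gives $\mathbf E\,\mathsf{OPT}(D)\le c(G)+\sigma\,\mathbf E\,c(G(S))$ for every policy. ∎

### 4.2. Transfer theorem for multistage problems.

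> **Procedure Recur-Sample$(h)$.** If $h$ has length $k$, return $S(h)$. If it has length $i<k$, draw $n$ independent one-signal extensions of $h$, call the procedure on each, and return the union of the results.
> - *Fixed rule* [6]: $n=\sigma_{i+1}$.
> - *Poisson rule:* $n$ is a fresh Poisson variable with mean $\sigma_{i+1}$.
>
> **Algorithm Multi-Boost-and-Sample.** Start with $B_1=\emptyset$. In stage $i=1,\dots,k$:
> 1. Let $D_i=\text{Recur-Sample}(h_i)$ and $T_i=D_i\setminus(D_1\cup\dots\cup D_{i-1})$.
> 2. Let $B_{i+1}=B_i\cup\mathcal A(X/B_i,T_i)$, and buy the new elements.

Since $D_k=S(h_k)$, subadditivity makes the result feasible. The two rules make the same expected number of oracle calls, at most $k\rho_k$ per stage.

#### 4.2.1. Analysis of Multi-Boost-and-Sample.

**Theorem 4.3** ($k$-stage general theorem). *Let $\Pi$ be subadditive, and let $\mathcal A$ be an $\alpha$-approximation with respect to a competitive $\beta$-superstrict function $\xi$. The expected cost of Multi-Boost-and-Sample is at most $\alpha\sum_{i=0}^{k-1}\beta^i\,Z^*$ in each of the following cases:*

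*(a) the fixed rule is used, the $\sigma_i$ are integers, and $\xi$ is cross-monotone;*

*(b) the Poisson rule is used, with arbitrary real $\sigma_i\ge1$.*

As in [6], we follow the total share $\Phi_i=\xi(X/B_i,T_i)$ from stage to stage.

**Lemma 4.4.** $\mathbf E\,\Phi_1\le Z^*$.

*Proof.* The call Recur-Sample$(h_1)$ visits a random tree of histories. For any policy, the union of the sets $G(h)$ over this tree serves $D_1$. A node at level $i$ has $\sigma_{i+1}$ children on average, and their number is independent of their signals. By induction on $i$, any nonnegative function $f$ of the history therefore has expected sum $\rho_i\,\mathbf E f(h_i)$ over level $i$. Hence $\mathbf E\,\Phi_1\le\mathbf E\,\mathsf{OPT}(X,D_1)\le\sum_i\rho_i\,\mathbf E\,c(G(h_i))$. ∎

**Lemma 4.5.** *For $i<k$, we have $\sigma_{i+1}\,\mathbf E\,\Phi_{i+1}\le\beta\,\mathbf E\,\Phi_i$.*

*Proof.* Condition throughout on $h_i$ and on everything before stage $i$. Put $Y=X/B_i$ and $\sigma=\sigma_{i+1}$, and delete the clients of $D_1\cup\dots\cup D_{i-1}$ from all client sets. Let $S_0=D_{i+1}$. Let $S_1,S_2,\dots$ be the results of independent calls on random extensions of $h_i$, of which stage $i$ uses the first $n$. The sets $S_0,S_1,\dots$ are independent, identically distributed, and independent of $n$.

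On the event $n=m$, the notation (4.1) gives $T_i=W_0$ and $T_{i+1}=N_0$. So $\Phi_i=\xi(Y,W_0)$, and superstrictness gives $\Phi_{i+1}\le\beta\,\xi(Y,W,N_0)$. Let
$$a_m=\mathbf E\,\xi(Y,S_1\cup\dots\cup S_m),\qquad b_m=\mathbf E\,\xi(Y,W,N_0).$$
It suffices to prove $\sigma\,\mathbf E\,b_n\le\mathbf E\,a_n$. By symmetry, every $\xi(Y,W,N_t)$ has mean $b_m$.

(a) Here $m=\sigma$. The sets $N_1,\dots,N_m$ are disjoint subsets of $W_0$, so cross-monotonicity gives
$$m\,b_m\le\mathbf E\,\xi(Y,W,W_0)\le a_m .$$

(b) The sets $N_0,\dots,N_m$ are disjoint subsets of $W$, so $(m+1)b_m\le a_{m+1}$. The probabilities $q_m=e^{-\sigma}\sigma^m/m!$ satisfy $\sigma q_m=(m+1)q_{m+1}$. Therefore
$$\sigma\sum_{m\ge0}q_mb_m=\sum_{m\ge0}q_{m+1}(m+1)b_m\le\sum_{m\ge0}q_{m+1}a_{m+1}\le\mathbf E\,a_n .\qquad∎$$

*Proof of Theorem 4.3.* Stage $i$ costs at most $\alpha\rho_i\Phi_i$, and the two lemmas give $\rho_i\,\mathbf E\,\Phi_i\le\beta^{i-1}Z^*$. Sum over $i$. ∎

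Integrality is assumed in the proof of [6, Theorem 4.3], although the algorithm there is written with $n=\lfloor\sigma_{i+1}\rfloor$. The assumption cannot be dropped for that algorithm.

To see this, take one client, served by one element of cost $1$. Let $\mathcal A$ buy the element exactly when the client is present, and let the client's share be the element's current cost. These shares are competitive and cross-monotone, and $\alpha=\beta=1$. Suppose the client appears with probability $1/3$, nothing is learned before stage $k$, and $\sigma_2=\dots=\sigma_k=9/5$. With $n=1$, the element is bought in stage $i$ with probability $\frac13(\frac23)^{i-1}$. The expected cost is then $\frac13\sum_{i=0}^{k-1}(6/5)^i$. For large $k$ this exceeds $kZ^*$, because $Z^*\le1$.

### 4.3. Correlated inflation factors.

Now let $\sigma_i=\sigma_i(h_i)$ be revealed with the $i$th signal, and suppose that $1\le\sigma_i\le M_i$ for known integers $M_i$, with $M_1=1$. Modify the algorithms in two ways. First, use $M_i$ in place of $\sigma_i$ to choose the number of samples. Second, keep each sampled history of length $i$ with probability $\sigma_i/M_i$, and let a discarded history contribute no clients. For two stages, this is the algorithm of [6, section 4.3].

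**Theorem 4.6** (correlated inflation). *With these modifications, Theorem 4.1 and both parts of Theorem 4.3 hold for scenario-dependent real factors $\sigma_i\in[1,M_i]$, with the same hypotheses on $\Pi$, $\mathcal A$, and $\xi$ and the same ratios.*

*Proof.* Form an auxiliary instance with constant factors $M_i$. In it, the process is killed on entering stage $i$ with probability $1-\sigma_i/M_i$, and a killed process has no clients. Given $h_i$, the process survives through stage $i$ with probability $\prod_{l\le i}\sigma_l/M_l$, and prices are then multiplied by $\prod_{l\le i}M_l$. The product of these two quantities is the original multiplier $\rho_i$.

Thus any strategy for the original instance keeps its expected cost if it is run in the auxiliary instance and stops buying when the process is killed. In particular, the auxiliary optimum is at most $Z^*$. On surviving histories, the modified algorithm is exactly the unmodified algorithm for the auxiliary instance, to which Theorem 4.1 or 4.3 applies. (With two stages and constant inflation, the cheapest recourse depends only on the client set, so a richer signal does not lower the optimum.) ∎

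## 5. A strictness theorem for Steiner trees.

In the rooted Steiner tree problem, the elements are the edges of a connected graph, and a client is served when it is connected to a root $r$. This problem is subadditive. The $k$-stage ratio $2k$ is obtained in [6] from the cross-monotone primal-dual shares of Jain and Vazirani [8]. With the Poisson rule, the parent-edge shares that [6] uses for two stages are enough.

For $Y=X/B$, let $d$ be the shortest-path distance. Fix a minimum spanning tree of $S\cup\{r\}$ under $d$, rooted at $r$. The algorithm $\mathcal A(Y,S)$ buys a shortest path for each edge of this tree. The share $\xi(Y,S,j)$ is half the distance from $j$ to its parent.

**Theorem 5.1.** *With this algorithm and the Poisson rule, Multi-Boost-and-Sample is a $2k$-approximation for the $k$-stage rooted Steiner tree problem, for all real $\sigma_i\ge1$.*

*Proof.* The tree has length $2\xi(Y,S)$, so $\mathcal A$ is a $2$-approximation with respect to $\xi$. A minimum spanning tree of the terminals under $d$ costs at most twice the optimal Steiner tree [14, Chapter 3], so $\xi$ is competitive.

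Let $S$ and $T$ be disjoint. Once $\mathcal A(Y,S)$ is free, every vertex of $S$ is at distance zero from $r$. In the tree for $S\cup T$, keep the parent edges of the vertices of $T$, redirecting to $r$ those that end in $S$. This gives a spanning tree of $T\cup\{r\}$ whose new length is at most $2\xi(Y,S\cup T,T)$. Hence $\xi$ is $1$-superstrict, and Theorem 4.3(b) applies. ∎

## 6. Conclusion.

The two-stage guarantee of boosted sampling is the expectation of inequality (4.2), which holds for every list of $\lfloor\sigma\rfloor+1$ scenarios. In several stages, the same count compares $m$ samples with $m+1$, and either cross-monotonicity or a Poisson sample size closes the gap. We have not determined whether the fixed rule achieves the ratio of Theorem 4.3 without cross-monotonicity. The question in [6] of an $o(k)$ ratio for $k$ stages is also not addressed here.
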